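\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{theorem*}{Theorem}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{Pruning Symmetric Submodular Functions:\\ Containment $3/5$ with a Linear-Size Core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pruning algorithm shrinks the ground set of a submodular function to a small
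core that still contains a good solution for every cardinality budget up to~$k$.
We study this problem for symmetric functions, a class that includes graph cuts,
hypergraph cuts and mutual information. With polynomially many value queries,
these functions cannot be maximized to a factor above $1/2$. The known
containment guarantees barely differ from that threshold: $1/2-\varepsilon$ with
$O(k/\varepsilon)$ elements, and $0.5029$ with $\tilde O(k^2)$ elements for a
single budget.
We give a randomized polynomial-time algorithm that keeps $O(k)$ elements and,
with high probability, achieves containment $3/5$ at all budgets up to~$k$. It
applies to every non-negative symmetric submodular function and, more generally,
to every non-negative posimodular submodular function. No polynomial-query
algorithm whose core size depends only on $k$ can exceed $1-1/e\approx0.632$, so
the guarantee is within $0.033$ of the optimum, whose exact value we do not
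determine. The proof rests on a compensation principle: the value that a
candidate solution destroys in the optimum reappears as marginal value of the
candidate, and this marginal value survives the addition of any thinly spread set.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Symmetric objectives.}
A set function is \emph{symmetric} if it gives the same value to a set and to its
complement. Many non-monotone submodular objectives have this form. Examples are
the weight of a cut in a graph or hypergraph, and the mutual information between
observed and unobserved locations in sensor placement~\cite{KSG08}. Under a
cardinality constraint, Feldman~\cite{Feldman17} gave a $0.432$-approximation for
this class. Any constant ratio above $1/2$ requires exponentially many value
queries~\cite{FMV11}.

\paragraph{Pruning before solving.}
An exact solver is not bound by this limit, but it can only be run on small
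instances. It is therefore natural to spend polynomial time on discarding
elements and to leave the final choice to the solver. We use the formulation of
Nath and Kuhnle~\cite{NK25} and Kuhnle~\cite{Kuhnle26}, in which one core must
serve a whole range of budgets.

\begin{problem}[Containment pruning]
\label{prob:pruning}
The input is a value oracle for a submodular $f\colon 2^N\to\mathbb{R}_{\ge0}$ and
an integer $k\le n=|N|$. Write $\OPT_{k'}=\max\{f(S):|S|\le k'\}$. A core
$P\subseteq N$ has \emph{containment factor} $\alpha$ if for each $k'\le k$ there
is $Q\subseteq P$ with $|Q|\le k'$ and $f(Q)\ge\alpha\,\OPT_{k'}$. The goal is a
small core with a large factor.
\end{problem}

\paragraph{The gap.}
Kuhnle~\cite{Kuhnle26} showed that the optimal factor for monotone functions is
$1-1/e$. He also showed that disjoint greedy runs give $1/2-\varepsilon$ for all
non-negative submodular functions. For general functions the latter factor lies
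above the hardness threshold for maximization. For symmetric functions, such as
the MaxCut objective in his experiments, it does not.

The best guarantee we know of for symmetric functions comes from a streaming
algorithm of Rubinstein and Zhao~\cite{RZ22}. That algorithm fills a buffer of
$\tilde O(k^2)$ elements using $O(nk)$ queries and then searches the buffer
exhaustively. The buffer is thus a core, with factor $0.5029$ at the single
budget~$k$. This leaves almost the whole interval between $1/2$ and $1-1/e$ open.
Does the containment factor of symmetric functions lie near their maximization
barrier, or near the monotone value?

\subsection{Contributions}

\begin{itemize}
\item \textbf{Containment $3/5$ with $O(k)$ elements.}
For non-negative symmetric submodular functions, a randomized algorithm with
$\tilde O(nk^4)$ value queries outputs $O(k)$ elements that have containment
factor $3/5$ with high probability (Theorem~\ref{thm:main}). The ceiling of
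$1-1/e$ for polynomial-query pruning carries over to this class
(Proposition~\ref{prop:ceiling}), so three quarters of the gap is closed. In
particular, pruning beats polynomial-query maximization of symmetric functions by
a factor of at least $6/5$.

\item \textbf{Posimodular objectives.}
The theorem holds for all non-negative submodular functions that are
\emph{posimodular} (Section~\ref{sec:prelim}). This class contains the monotone
and the symmetric submodular functions, and it is closed under sums and under
restriction of the ground set. It includes, for example, a coverage term plus a
cut term.

\item \textbf{A compensation principle.}
We measure marginal values against a sparse random background set. The resulting
function is again posimodular. It bounds from above the harm that a candidate
does to the optimum, and it bounds from below the value that the candidate keeps
after any thinly spread set is added (Lemma~\ref{lem:background}). The two effects
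nearly cancel (Lemma~\ref{lem:compensation}). This lets the pruner condition on
concentrated solutions, which the averaging argument behind the factor $1/2$
cannot handle.
\end{itemize}

\noindent
The result has two limitations. It places the optimal factor in $[3/5,\,1-1/e]$
without identifying it. Also, the constants hidden in the core size and query
count are very large, so we claim no practical speedup.

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}lllll@{}}
\toprule
Question & Factor & Output size & Budgets & Reference\\
\midrule
What can be found? & $0.432$ & $k$ & one & \cite{Feldman17}\\
What cannot be found? & $1/2+\varepsilon$ & $k$ & one & \cite{FMV11}\\
\midrule
What can be contained? & $1/2-\varepsilon$ & $O(k/\varepsilon)$ & all $k'\le k$ & \cite{Kuhnle26}\\
 & $0.5029$ & $\tilde O(k^2)$ & one & \cite{RZ22}\\
 & $\mathbf{3/5}$ & $O(k)$ & all $k'\le k$ & \textbf{Theorem~\ref{thm:main}}\\
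What cannot be contained? & $1-1/e+\varepsilon$ & any $p(k)$ & one & \cite{Kuhnle26}, Proposition~\ref{prop:ceiling}\\
\bottomrule
\end{tabular}
\caption{Non-negative symmetric submodular functions under a cardinality
constraint, with polynomially many value queries.}
\label{tab:summary}
\end{table}

\paragraph{Paper organization.}
Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:ceiling} records the
upper limit. Section~\ref{sec:algorithm} gives the algorithm and outlines its
analysis, and Section~\ref{sec:conclusion} lists open questions.
Appendix~\ref{app:related} discusses earlier work and the origin of our tools.
Appendices~\ref{app:ceiling}--\ref{app:main} contain the full proofs.

\section{Preliminaries}
\label{sec:prelim}

We write $f(u\mid A)=f(A\cup\{u\})-f(A)$. The function $f$ is \emph{submodular} if
$f(u\mid A)\ge f(u\mid B)$ whenever $A\subseteq B$ and $u\notin B$. It is
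\emph{posimodular}~\cite{NI00} if
\[
 f(A)+f(B)\ge f(A\setminus B)+f(B\setminus A)\qquad\text{for all }A,B\subseteq N.
\]
Monotone functions are clearly posimodular. So are symmetric submodular
functions, since
$f(A)+f(N\setminus B)\ge f(A\setminus B)+f(N\setminus(B\setminus A))$. Applying
posimodularity to two sets that share only the element $u$ gives
\begin{equation}
\label{eq:marginal}
 f(u\mid A)+f(u\mid B)\ge0
 \qquad\text{for disjoint }A,B\subseteq N\setminus\{u\}.
\end{equation}

From now on $f$ is non-negative, submodular and posimodular. The oracle may be
queried on sets of any size. Taking $A=B$ in the definition shows that
$f(A)\ge f(\emptyset)$. A containment factor for $f-f(\emptyset)$ is also one for
$f$, so in the algorithm and its analysis we assume $f(\emptyset)=0$. Let
$M=\max_u f(\{u\})$. We may assume $M>0$, as otherwise $f$ is zero. All marginals
lie in $[-M,M]$ by~\eqref{eq:marginal}, and $M\le\OPT_{k'}$ for every $k'\ge1$.

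Vector inequalities are coordinatewise, $\one_S$ is the indicator vector of $S$,
and $\one=\one_N$. The multilinear extension of $f$ is
$F(x)=\mathbb{E}f(R(x))$, where $R(x)$ contains each $u$ independently with
probability $x_u$. It satisfies $|\partial_uF|\le M$ and
$|\partial_u\partial_vF|\le2M$.

\begin{definition}[Admissible function]
A multilinear function $J\colon[0,1]^N\to\mathbb{R}$ with $J(0)=0$ is
\emph{admissible} if
\[
 \nabla J(x)\ge\nabla J(x')\ \text{ when }x\le x',
 \qquad
 \nabla J(x)+\nabla J(x')\ge0\ \text{ when }x+x'\le\one.
\]
\end{definition}

The function $F$ is admissible. The first condition is submodularity. For the
second, couple $R(x)$ and $R(x')$ so that they are disjoint, and
use~\eqref{eq:marginal}. By the first condition, every admissible function is
concave along non-negative directions. We call this property simply
\emph{concavity}.

\subsection{Known results}

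\begin{fact}[Pipage rounding~\cite{CCPV11}]
\label{fact:pipage}
Let $f$ be submodular, $x\in[0,1]^N$, and $\|x\|_1\le k'$ for an integer $k'$. Then
some subset $Q$ of the support of $x$ has $|Q|\le k'$ and $f(Q)\ge F(x)$.
\end{fact}

\begin{fact}[Monotone hardness~{\cite[Theorem~3.1]{Kuhnle26}}]
\label{fact:monotone}
Fix $\varepsilon>0$ and a polynomial $C$. For all large $k$ and all $p\ge k$, no
randomized algorithm that makes at most $C(n)$ queries and keeps at most $p$
elements has expected factor above $1-1/e+\varepsilon$ at budget $k$ on all
non-negative monotone submodular functions with $n=\lceil60p/\varepsilon\rceil$.
\end{fact}

\section{The Limit of Symmetric Pruning}
\label{sec:ceiling}

\paragraph{How much can symmetry help?}
Symmetric functions are no easier to prune than monotone ones. Rubinstein and
Zhao~\cite{RZ22} proved the analogous statement for maximization and streaming,
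also by a reduction from the monotone case.

\begin{proposition}[Ceiling]
\label{prop:ceiling}
Fix $\varepsilon>0$ and a function $p(k)\ge k$. No randomized algorithm that makes
polynomially many value queries and keeps at most $p(k)$ elements has expected
factor at least $1-1/e+\varepsilon$ at budget $k$, for all $k$ and all
non-negative symmetric submodular functions.
\end{proposition}

\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:ceiling})]
Add many new elements, and let the selected fraction of them interpolate between
$f(S)$ and $f(N\setminus S)$. The result is symmetric. It is submodular whenever
$f$ is submodular and posimodular, and it nearly agrees with $f$ on small sets.
Now apply Fact~\ref{fact:monotone}.
\end{proof}

\section{Pruning at $3/5$}
\label{sec:algorithm}

\paragraph{Why the averaging argument stops at $1/2$.}
Split an optimal solution into its retained part $X$ and its discarded part $Z$.
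The argument of~\cite{Kuhnle26} replaces $Z$ by one of many disjoint greedy
solutions. Since these solutions are disjoint, one of them does almost no harm
to the optimum. However, the replacement is chosen without regard to $X$, and it
may merely duplicate the value of $X$.

We would like to choose the replacement conditional on $X$, but there are
exponentially many possibilities for $X$. Our algorithm instead computes a
\emph{stand-in} for $X$ among the elements retained so far, and conditions on the
stand-in. The difficulty is that the stand-in must be allowed to concentrate on
few elements, so it can destroy a constant fraction of the optimum. Posimodularity
lets us recover most of this loss.

\begin{theorem}[Containment $3/5$]
\label{thm:main}
There is a randomized polynomial-time algorithm with the following guarantee.
Given $k\le n$ and a value oracle for a non-negative posimodular submodular
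function $f$, it makes $\tilde O(nk^4)$ queries and outputs $P\subseteq N$ with
$|P|=O(k)$. With probability at least $1-1/n$,
\[
 \max_{Q\subseteq P,\ |Q|\le k'}f(Q)\ \ge\ \tfrac35\,\OPT_{k'}
 \qquad\text{for all }k'\le k .
\]
In particular, this holds for every non-negative symmetric submodular function.
\end{theorem}

\paragraph{Value against a random background.}
Fix $\delta=10^{-4}$ and $\lambda=1-4\delta$. For $0\le r\le2\delta$ define
\[
 G_r(x)=\frac{F(r\one+\lambda x)-F(r\one)}{\lambda},
 \qquad
 \Phi=G_0,\qquad
 G=\frac1\delta\int_\delta^{2\delta}G_r\,dr,\qquad
 \ell=\nabla G(0).
\]
The function $\Phi(x)=F(\lambda x)/\lambda$ is a slightly rescaled copy of $F$, and
it serves as our working objective. The function $G$ measures marginal value on
top of a sparse random subset of the whole ground set.

\begin{lemma}[Background]
\label{lem:background}
The functions $\Phi$ and $G$ are admissible. Moreover, for $x,x',y\in[0,1]^N$:
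\begin{enumerate}
\item[\textup{(i)}] If $x'\le x+\delta\one$, then $\nabla\Phi(x')\ge\nabla G(x)$.
\item[\textup{(ii)}] If $y\le\delta^2\one$ and $x+y\le\one$, then
$\Phi(x+y)\ge(1-\delta)\Phi(x)+\ip{\ell}{y}$.
\end{enumerate}
\end{lemma}

In the next lemma $z$ is the stand-in and $O=X\cup Z$ is the benchmark. If adding
$z$ to $O$ lowers the background value, then $z$ has substantial background value
in combination with $Z$.

\begin{lemma}[Compensation]
\label{lem:compensation}
Let $O=X\cup Z$ with $X\cap Z=\emptyset$. Let $0\le z\le(1-1/e)\one$ vanish on $Z$,
and let $w$ be $z$ with its coordinates in $X$ set to zero. Then
\[
 \Bigl(1-\frac2e\Bigr)G(\one_O+w)+\frac1e\,G(\one_Z+z)
 \ \ge\ \Bigl(\frac1e-\frac1{e^2}\Bigr)G(\one_O).
\]
\end{lemma}

\noindent Both lemmas are proved in Appendix~\ref{app:structure}.

\paragraph{The algorithm.}
The core grows over $1/\delta$ rounds. Let $H$ be the core at the start of a round.
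The round tries a family $\mathcal B$ of budget pairs $(k_1,k_2)$, where $k_1$ is
spent inside $H$ and $k_2$ outside it. To define $\mathcal B$, take each
$q=\lfloor(1+\delta)^i\rfloor$ with $0\le i\le\lceil\log_{1+\delta}k\rceil$ and put
$\sigma=\lceil\delta q\rceil$. Include all pairs of non-negative integers such that
$\sigma$ divides $k_1$ and $k_1+k_2=q+\sigma-1$.

For each pair we call two subroutines, which are specified fully in
Appendix~\ref{app:subroutines}.
\begin{itemize}
\item $\textsc{Inner}(H,k_1)$ runs measured continuous greedy~\cite{FNS11} for
$\Phi$ on $H$ with budget $k_1$. It returns the fractional stand-in $z$.
\item $\textsc{Outer}(H,z,k_2)$ returns a set $A\subseteq N\setminus H$ of size
$k_2/\delta^2$. It swaps elements until $y=\delta^2\one_A$ is nearly stationary for
the potential
\begin{equation}
\label{eq:potential}
 \Pi(y)=\int_0^1\frac{e^{t-1}}{t}\bigl(K(ty)-K(0)\bigr)\,dt+\frac{\ip{\ell}{y}}{e},
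 \quad\text{where }
 K(y)=\tfrac25\Phi(y)+\tfrac35\Phi(z+y).
\end{equation}
\end{itemize}
The objective $K$ asks one spread solution to work both with and without the
stand-in.

\begin{algorithm}[t]
\caption{Stand-In Pruning}
\label{alg:main}
\KwIn{Ground set $N$, oracle for $f$, largest budget $k$}
\KwOut{Core $P$ with $|P|=O(k)$}
Add to $N$ a set of $1+\delta^{-3}\sum_{(k_1,k_2)\in\mathcal B}k_2$ dummy elements, which $f$ ignores\;
$H_0\gets\emptyset$\;
\For{$j=1,\dots,1/\delta$}{
 $H_j\gets H_{j-1}$\;
 \For{$(k_1,k_2)\in\mathcal B$}{
  $z\gets\textsc{Inner}(H_{j-1},k_1)$\;
  $H_j\gets H_j\cup\textsc{Outer}(H_{j-1},z,k_2)$\;
 }
}
\Return{the non-dummy elements of $H_{1/\delta}$}\;
\end{algorithm}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main} (full proof in Appendix~\ref{app:main})]
\emph{A quiet round.}
In some round the newly retained part of the optimum has negligible value. Drop
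that part. What remains is $O=X\cup Z$, where $X$ was retained before the round
and $Z$ is still outside after it. We compare three fractional solutions supported
on the core: $\one_X$, $\one_X+y$ and $z+y$.

\emph{The spread solution.}
Stationarity of $y$ against $Z$ yields the usual factor $1-1/e$, less two penalties
for ignoring $X$. One is proportional to the marginal value $a$ of $X$ over $Z$.
The other is proportional to the marginal value $b$ of $X$ over $Z$ and $y$
together.

\emph{Paying the penalties.}
The candidate $\one_X+y$ gains at least $b$ over $y$, which pays the second penalty
with a small surplus. The stand-in pays all of the first penalty except
$0.0516\,a$. By Lemma~\ref{lem:compensation}, the net harm done by the stand-in is
small enough to be covered by the surplus and by the linear term
in~\eqref{eq:potential}.

\emph{Combining.}
The candidate $\one_X$ is worth at least $a$. Up to errors of order $\delta$, the
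best candidate therefore achieves the factor $(1-1/e)/1.0516>0.601$.
\end{proof}

\begin{remark}[Where containment is used]
Two of the three candidates involve $X$, which the algorithm retains but never
identifies. This is why the theorem is consistent with the $1/2$ hardness of
maximization~\cite{FMV11}. Adding dummy elements preserves symmetry, so that
hardness, and hence the separation, also applies when $n$ is any polynomial
in~$k$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Non-negative symmetric submodular functions can be pruned almost as well as
monotone ones. Under a cardinality constraint, $O(k)$ elements found in randomized
polynomial time contain a $3/5$-approximate solution for every budget up to $k$.

The main remaining question is whether $1-1/e-\varepsilon$ is attainable. Our
analysis loses the term $0.0516\,a$ largely because it fixes the stand-in before
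choosing the spread solution. Growing the two together is the natural remedy, but
we have not been able to control the resulting harm. We also leave open whether
comparable factors hold under matroid constraints, or in one random-order pass as
in~\cite{RZ22}.

\newpage
\appendix

\section{Additional Related Work}
\label{app:related}

\paragraph{Containment and streaming buffers.}
Containment pruning was introduced by Nath and Kuhnle~\cite{NK25}. The split of the
optimum into retained and discarded parts, with the latter replaced by a nearly
harmless solution, appears in Alaluf et al.~\cite{AEFNS20}, Rubinstein and
Zhao~\cite{RZ22}, and Kuhnle~\cite{Kuhnle26}. That rarely chosen elements do little
harm is a lemma of Buchbinder et al.~\cite{BFNS14}.
Lemma~\ref{lem:background}(ii) is a variant of it with an added linear gain.

\paragraph{Exponential time in $k$.}
Rubinstein and Zhao~\cite{RZ22} condition on the retained part of the optimum by
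enumerating it, and obtain $0.539$ for all non-negative submodular functions in
time $2^{\tilde O(k)}n$. Our stand-in is a polynomial-time substitute for that
enumeration. Nematollahi, Vladu and Zhao~\cite{NVZ26} reach $1-1/e-\varepsilon$,
even over a matroid, in time exponential in its rank. Neither algorithm uses a
polynomial number of queries.

\paragraph{Lossy kernels.}
Cores are closely related to the approximate kernels of Lokshtanov et
al.~\cite{LPRS17}. Factor $1-\varepsilon$ is achievable for some explicitly given
sparse objectives, such as Max $k$-Vertex Cover~\cite{Man19} and biclique-free
Max $k$-Weight SAT~\cite{Man24}. Theorem~\ref{thm:main} assumes no sparsity and
uses only a value oracle.

\paragraph{Origin of the tools.}
\textsc{Inner} is the algorithm of Feldman, Naor and Schwartz~\cite{FNS11}. The
integral in~\eqref{eq:potential} is the non-oblivious potential of Filmus and
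Ward~\cite{FW14}, in the continuous form of Zhang et al.~\cite{ZDCHY22}. Giving
extra weight to a linear part of the objective is an idea of Sviridenko,
Vondr\'ak and Ward~\cite{SVW17}. Feldman~\cite{Feldman17} used the fact that, for a
symmetric function, the harm done by a set is bounded by the value of its part
outside the optimum. This is Lemma~\ref{lem:basic}(b) below. We apply it to the
background function, so that the offsetting value is still present after the
spread solution has been added.

\section{Proof of Proposition~\ref{prop:ceiling}}
\label{app:ceiling}

\begin{proof}
Let $f$ be non-negative, submodular and posimodular on $N$. Add a set $W$ of
$\lceil2nk/\varepsilon\rceil$ new elements. For $S\subseteq N$ and $U\subseteq W$,
put $\rho=|U|/|W|$ and
\[
 \tilde f(S\cup U)=(1-\rho)f(S)+\rho f(N\setminus S).
\]
This function is non-negative and symmetric, and each of its values costs two
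queries to $f$.

We check submodularity. The marginal of $u\in N\setminus S$ is
\[
 (1-\rho)f(u\mid S)-\rho f\bigl(u\mid N\setminus(S\cup\{u\})\bigr).
\]
It is non-increasing in $S$ by submodularity of $f$, and non-increasing in $\rho$
by~\eqref{eq:marginal}. The marginal of an element of $W\setminus U$ is
$(f(N\setminus S)-f(S))/|W|$. It does not depend on $U$, and it is non-increasing
in $S$ by~\eqref{eq:marginal}.

Every value of $f$ is at most $n\,\OPT_k$. Hence
$\tilde f(S\cup U)\le f(S)+\frac\varepsilon2\OPT_k$ whenever $|S\cup U|\le k$. The
optimum of $\tilde f$ at budget $k$ is at least $\OPT_k$. So if a core $P$ has
expected factor at least $1-1/e+\varepsilon$ for $\tilde f$, then $P\cap N$ has
expected factor at least $1-1/e+\varepsilon/2$ for $f$. Monotone functions are
posimodular, so this contradicts Fact~\ref{fact:monotone} with accuracy
$\varepsilon/3$.
\end{proof}

\section{Proofs of the Structural Lemmas}
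\label{app:structure}

\begin{lemma}[Basic inequalities]
\label{lem:basic}
Let $J$ be admissible and let $x,w\in[0,1]^N$.
\begin{enumerate}
\item[\textup{(a)}] If $2x+w\le\one$, then $J(x+w)\ge J(x)$. In particular, $J\ge0$
everywhere and $J$ is non-decreasing on $[0,\frac12]^N$.
\item[\textup{(b)}] If $w$ vanishes on $O$, then $J(\one_O+w)+J(w)\ge J(\one_O)$.
\item[\textup{(c)}] If $w\le\tau(\one-x)$ with $0\le\tau\le1$, then
$J(x+w)\ge(1-\tau)J(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), write
\[
 J(x+w)-J(x)=\frac12\int_0^1\ip{\nabla J(x+sw)+\nabla J(x+(1-s)w)}{w}\,ds .
\]
The two arguments sum to $2x+w\le\one$, so the integrand is non-negative. The two
special cases are $x=0$ and $x+w\le\frac12\one$.

For (b), write
\[
 J(\one_O+w)-J(\one_O)+J(w)
 =\int_0^1\ip{\nabla J(\one_O+sw)+\nabla J((1-s)w)}{w}\,ds .
\]
Here the two arguments sum to $\one_O+w\le\one$.

For (c), assume $\tau>0$. The point $x+w/\tau$ lies in the cube. By concavity,
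$J(x+w)\ge(1-\tau)J(x)+\tau J(x+w/\tau)$, and the last term is non-negative by~(a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:background}]
Each $G_r$ is multilinear, with $G_r(0)=0$ and
$\nabla G_r(x)=\nabla F(r\one+\lambda x)$. If $x+x'\le\one$, then
\[
 (r\one+\lambda x)+(r\one+\lambda x')\le(4\delta+\lambda)\one=\one .
\]
So $G_r$ inherits admissibility from $F$, and $G$ inherits it by averaging.

For (i), we have $\lambda x'\le r\one+\lambda x$ for every $r\ge\delta$. Thus
$\nabla\Phi(x')\ge\nabla G_r(x)$, and we average over $r$.

For (ii), note that
$\frac{d}{dr}F(r\one+\lambda x)=\sum_u\partial_uF(r\one+\lambda x)$. Therefore
\begin{equation}
\label{eq:total}
 \sum_{u\in N}\bigl(\ell_u-\partial_uG(x)\bigr)
 =\frac\lambda\delta\bigl(G_\delta(x)-G_{2\delta}(x)\bigr)
 \le\frac{\Phi(x)}\delta .
\end{equation}
The inequality uses $G_{2\delta}\ge0$ and $G_\delta\le\Phi$. The latter holds
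because $\nabla G_\delta\le\nabla\Phi$. Every summand in~\eqref{eq:total} is
non-negative and $y\le\delta^2\one$, so
$\ip{\nabla G(x)}{y}\ge\ip{\ell}{y}-\delta\Phi(x)$. By (i),
\[
 \Phi(x+y)-\Phi(x)=\int_0^1\ip{\nabla\Phi(x+ty)}{y}\,dt
 \ge\ip{\nabla G(x)}{y}\ge\ip{\ell}{y}-\delta\Phi(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compensation}]
Put $D=G(\one_O)$ and $\beta=1-1/e$. Parts (b) and (c) of Lemma~\ref{lem:basic} give
\begin{equation}
\label{eq:harm}
 G(\one_O+w)\ge D-G(w)\qquad\text{and}\qquad G(\one_O+w)\ge D/e .
\end{equation}
Let $\bar z=z/(2\beta)\le\frac12\one$. Since $z$ vanishes on $Z$,
\[
 z-\bar z=(2\beta-1)\bar z\le(2\beta-1)(\one-\one_Z-\bar z).
\]
By Lemma~\ref{lem:basic}(c), $G(\one_Z+z)\ge2(1-\beta)\,G(\one_Z+\bar z)$. Next,
$2\bar z+\one_Z\le\one$. Two applications of Lemma~\ref{lem:basic}(a), followed by
concavity, give
\[
 G(\one_Z+\bar z)\ge G(\bar z)\ge G\Bigl(\frac w{2\beta}\Bigr)\ge\frac{G(w)}{2\beta}.
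\]
Hence $\frac1eG(\one_Z+z)\ge\gamma\,G(w)$, where
$\gamma=\frac1{e(e-1)}<1-\frac2e$. Use the first bound in~\eqref{eq:harm} with
weight $\gamma$ and the second with weight $1-\frac2e-\gamma$. The terms in $G(w)$
cancel, and the left side of the lemma is at least
\[
 \gamma D+\Bigl(1-\frac2e-\gamma\Bigr)\frac De
 =\Bigl(\frac1e-\frac1{e^2}\Bigr)D .\qedhere
\]
\end{proof}

\section{Full Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{theorem*}[Theorem~\ref{thm:main}, restated]
For non-negative posimodular submodular $f$, Algorithm~\ref{alg:main} runs in
polynomial time, makes $\tilde O(nk^4)$ value queries, and outputs $O(k)$ elements.
With probability at least $1-1/n$, its output has containment factor $3/5$ at every
budget $k'\le k$.
\end{theorem*}

\paragraph{Proof overview.}
Appendix~\ref{app:subroutines} specifies the two subroutines and proves one
inequality for each. These arguments are standard.
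Appendix~\ref{app:containment} then bounds the containment factor in five steps.
Step~1 selects a round. Step~2 is the usual non-oblivious analysis, applied to the
discarded part of the optimum. Step~3 bounds the contribution of the stand-in
using Lemma~\ref{lem:compensation}. Step~4 combines the two bounds, and Step~5
rounds.

Throughout, $N$ includes the dummy elements. They affect neither the optimal
values nor submodularity and posimodularity.

\subsection{Budgets and subroutines}
\label{app:subroutines}

\begin{lemma}[Budget pairs]
\label{lem:budgets}
The family $\mathcal B$ has $O(\log(2k))$ pairs, each with $k_1,k_2\le2k$, and
$\sum_{\mathcal B}k_2=O(k/\delta^2)$. Let $1\le k'\le k$, and let $n_1,n_2\ge0$ be
integers with $n_1+n_2\le k'$. Then some pair satisfies $k_1\ge n_1$,
$k_2\ge n_2$ and $\lambda(k_1+k_2)\le k'$.
\end{lemma}

\begin{proof}
Each $q$ is at most $(1+\delta)k$ and contributes at most $1/\delta+2$ pairs. These
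pairs satisfy $k_1+k_2=q+\sigma-1\le(1+\delta)q$. The values of $q$ sum to
$O(k/\delta)$. This proves the first sentence.

For the rest, take the least $i$ with $(1+\delta)^i\ge k'$, so that
$k'\le q\le(1+\delta)k'$. Let $k_1$ be the least multiple of $\sigma$ that is at
least $n_1$. Then $k_2=q+\sigma-1-k_1\ge q-n_1\ge n_2$. Also,
$\lambda(k_1+k_2)\le(1-4\delta)(1+\delta)^2k'\le k'$.
\end{proof}

Each round adds at most $\delta^{-2}\sum_{\mathcal B}k_2$ elements, so
$|H_{1/\delta}|=O(k/\delta^5)=O(k)$. The number of dummies exceeds the total size
of all sets returned by \textsc{Outer}. Hence \textsc{Outer} can always choose a
set $A$ of the required size, and some dummy always lies outside $H\cup A$.

\paragraph{Estimates.}
Both subroutines estimate partial derivatives to additive accuracy
$\eta=\delta M/(10k)$. Each such derivative is a non-negative combination of
marginals of $f$ with total weight at most one, and we can sample from this
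combination. By Hoeffding's inequality, $O(k^2\log(2n))$ samples per estimate make
the failure probability smaller than any fixed inverse polynomial in $n$. As shown
below, each subroutine call has $O(k^2)$ iterations, and each iteration makes
$O(n)$ estimates. The algorithm therefore uses $\tilde O(nk^4)$ queries, and all
estimates are accurate with probability at least $1-1/n$. We condition on this
event. Everything that follows is deterministic.

\paragraph{The subroutine \textsc{Inner}.}
Start at $z(0)=0$ and divide $[0,1]$ into $m=50k^2/\delta$ equal intervals. At the
start of each interval, estimate the weights $(1-z_u)\,\partial_u\Phi(z)$ for
$u\in H$. Among the elements with positive estimates, select the $k_1$ with the
largest estimates, or all of them if there are fewer. During the interval, set
$\dot z_u=1-z_u$ for the selected elements and keep all other coordinates fixed.
Return $z=z(1)$.

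\begin{lemma}[Inner guarantee]
\label{lem:inner}
The path $z(s)$ is non-decreasing and supported on $H$. It satisfies
$z(s)\le(1-e^{-s})\one$ and $\|z(1)\|_1\le k_1$. Let $X\subseteq H$ with
$|X|\le k_1$. For all but finitely many $s$, and every $x\in[0,1]^N$ with
$x\ge z(s)$,
\[
 \frac{d}{ds}\Phi(z(s))\ \ge\ \Phi(x\vee\one_X)-\Phi(x)-\delta M ,
\]
where $\vee$ denotes the coordinatewise maximum.
\end{lemma}

\begin{proof}
The first two sentences follow from $0\le\dot z_u\le1-z_u$ and
$\|\dot z\|_1\le k_1$. Within one interval, each weight changes by at most
$M/m+2M\cdot2k/m\le\eta$. So the estimates remain accurate to $2\eta$ throughout
the interval.

The derivative of $\Phi(z(s))$ is the total weight of the selected elements.
Compare them with the elements of $X$ that have positive weight. This gives
\[
 \frac{d}{ds}\Phi(z(s))\ge\omega(z(s))-4\eta k_1,
 \qquad\text{where }\ 
 \omega(x)=\sum_{u\in X}(1-x_u)\max\{0,\partial_u\Phi(x)\}.
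\]
The function $\omega$ is non-increasing in $x$. By concavity,
$\omega(x)\ge\Phi(x\vee\one_X)-\Phi(x)$. Finally, $4\eta k_1\le\delta M$.
\end{proof}

\paragraph{The subroutine \textsc{Outer}.}
Start from any $A\subseteq N\setminus H$ of size $k_2/\delta^2$. With
$y=\delta^2\one_A$, estimate for each $u\notin H$ the score
\[
 \pi_u=\partial_u\Pi(y)=\int_0^1e^{t-1}\,\partial_uK(ty)\,dt+\frac{\ell_u}{e}.
\]
If the estimate of some $v\notin H\cup A$ exceeds that of some $u\in A$ by more
than $3\eta$, replace $u$ by $v$ and repeat. Otherwise return $A$.

\begin{lemma}[Outer guarantee]
\label{lem:outer}
The subroutine stops after at most $40k^2/\delta^3$ swaps. At that point, every
$Z\subseteq N\setminus(H\cup A)$ with $|Z|\le k_2$ satisfies
$\ip{\pi}{y}\ge\ip{\pi}{\one_Z}-\delta M$.
\end{lemma}

\begin{proof}
The potential $\Pi$ is multilinear and its gradient is non-increasing. A swap
therefore raises it by at least $\delta^2(\pi_v-\pi_u)\ge\delta^2\eta$. Its partial
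derivatives lie in $[-M,M]$ and $\|y\|_1=k_2\le2k$, so $|\Pi(y)|\le2kM$. This
bounds the number of swaps.

At termination let $\mu=\max\{\pi_v:v\notin H\cup A\}$. Dummies have score zero,
so $\mu\ge0$. Every $u\in A$ has $\pi_u\ge\mu-5\eta$. Thus
$\ip{\pi}{y}\ge k_2\mu-5\eta k_2\ge\ip{\pi}{\one_Z}-\delta M$.
\end{proof}

We halt \textsc{Outer} if it exceeds this number of swaps. The bounds on time and
core size then hold even when an estimate fails.

\subsection{The containment factor}
\label{app:containment}

We use the constants
\[
 s_0=3-e,\qquad c_0=1-\frac2e,\qquad
 c_1=\frac{1-e^{-s_0}}{e},\qquad
 c_2=\frac{1-(1+s_0)e^{-s_0}}{e}.
\]
Numerically, $c_0=0.26424\ldots$, $c_1=0.0903\ldots$ and $c_2=0.0121\ldots$. Note
that $(1-s_0)/e=c_0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The resource bounds were established above. Fix $1\le k'\le k$, let $O^*$ be
optimal for this budget, and write $\OPT=f(O^*)$.

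\medskip\noindent\textbf{Step 1 (A quiet round).}
The sets $L_j=H_j\setminus H_{j-1}$ are disjoint. By submodularity and
non-negativity,
\[
 \sum_{j=1}^{1/\delta}\bigl(f(O^*)-f(O^*\setminus L_j)\bigr)
 \le f(O^*)-f(O^*\setminus H_{1/\delta})\le\OPT .
\]
So for some $j$, the set $O=O^*\setminus L_j$ has $f(O)\ge(1-\delta)\OPT$. Put
$H=H_{j-1}$, $X=O\cap H$ and $Z=O\setminus H$. Then $Z$ is disjoint from $H_j$.

Take the pair $(k_1,k_2)$ that Lemma~\ref{lem:budgets} provides for $n_1=|X|$ and
$n_2=|Z|$. Let $z$ and $y=\delta^2\one_A$ be the vectors computed for this pair in
round~$j$. The sets $H$, $A$ and $Z$ are pairwise disjoint. Define
\begin{gather*}
 V=\Phi(\one_O),\qquad a=V-\Phi(\one_Z),\qquad
 b=\Phi(\one_O+y)-\Phi(\one_Z+y),\\
 D=G(\one_O),\qquad\kappa=G(\one_Z),\qquad
 \Lambda=\max\{\Phi(\one_X),\ \Phi(\one_X+y),\ \Phi(z+y)\}.
\end{gather*}
Concavity and Lemma~\ref{lem:basic}(a) give
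\begin{equation}
\label{eq:easy1}
 V\ge f(O)\ge(1-\delta)\OPT,\qquad D\ge0,\qquad
 0\le\kappa\le\ip{\ell}{\one_Z}.
\end{equation}
We also have
\begin{equation}
\label{eq:easy2}
 a\le\Phi(\one_X),\qquad b\le\Phi(\one_X+y)-\Phi(y),\qquad b\ge D-\kappa .
\end{equation}
The first two inequalities hold because $\nabla\Phi$ is non-increasing. The third
follows by integrating Lemma~\ref{lem:background}(i) in direction $\one_X$, using
$y\le\delta\one$.

\medskip\noindent\textbf{Step 2 (The spread solution).}
By concavity, $\ip{\nabla K(ty)}{\one_Z}\ge K(ty+\one_Z)-K(ty)$. Substituting this
into Lemma~\ref{lem:outer} and using~\eqref{eq:easy1} gives
\[
 \int_0^1e^{t-1}\Bigl(\frac d{dt}K(ty)+K(ty)\Bigr)dt
 \ge\int_0^1e^{t-1}K(ty+\one_Z)\,dt+\frac{\kappa-\ip{\ell}{y}}{e}-\delta M .
\]
The left side equals $K(y)-K(0)/e$. On the right side, concavity gives
$K(ty+\one_Z)\ge(1-t)K(\one_Z)+tK(\one_Z+y)$. Since
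$\int_0^1e^{t-1}(1-t)\,dt=c_0$ and $\int_0^1e^{t-1}t\,dt=1/e$, we obtain
\begin{equation}
\label{eq:K}
 K(y)\ge\frac{K(0)}e+c_0K(\one_Z)+\frac{K(\one_Z+y)}e
 +\frac{\kappa-\ip{\ell}{y}}{e}-\delta M .
\end{equation}
The three values of $K$ on the right are
\begin{align*}
 K(0)&=\tfrac35\Phi(z),\\
 K(\one_Z)&=V-a+\tfrac35\bigl(\Phi(\one_Z+z)-\Phi(\one_Z)\bigr),\\
 K(\one_Z+y)&=\Phi(\one_O+y)-b+\tfrac35\bigl(\Phi(\one_Z+y+z)-\Phi(\one_Z+y)\bigr)\\
 &\ge(1-\delta)V+\ip{\ell}{y}-b+\tfrac35\bigl(G(\one_Z+z)-\kappa\bigr).
\end{align*}
The last inequality uses Lemma~\ref{lem:background}(ii) with $x=\one_O$, and
Lemma~\ref{lem:background}(i) integrated in direction~$z$. Collect the terms that
involve the stand-in as
\[
 \Psi=\frac{\Phi(z)}e+c_0\bigl(\Phi(\one_Z+z)-\Phi(\one_Z)\bigr)
 +\frac{G(\one_Z+z)}e .
\]
The two occurrences of $\ip{\ell}{y}$ cancel, and~\eqref{eq:K} yields
\begin{equation}
\label{eq:outer}
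 K(y)\ge\Bigl(1-\frac1e-\delta\Bigr)V-c_0a-\frac be+\frac{2\kappa}{5e}
 +\frac35\Psi-\delta M .
\end{equation}

\medskip\noindent\textbf{Step 3 (The stand-in).}
Let $\psi(s)=\Phi(z(s))$. Let $w(s)$ be $z(s)$ with its coordinates in $X$ set to
zero, and put $w=w(1)$. Each $w(s)$ vanishes on $O$.

For $s\le s_0$, apply Lemma~\ref{lem:inner} with $x=z(s)$. By
Lemma~\ref{lem:background}(i), then~\eqref{eq:easy2} and
Lemma~\ref{lem:basic}(c),
\[
 \Phi(z(s)\vee\one_X)=\Phi(\one_X+w(s))
 \ge\Phi(\one_X)+G(\one_O+w(s))-D\ge a-(1-e^{-s})D .
\]
Hence $(e^s\psi(s))'\ge e^s(a-\delta M)-(e^s-1)D$. Integrating from $\psi(0)=0$,
and using $1-e^{-s_0}\le s_0$, gives
\[
 \psi(s_0)\ge e\,c_1a-e\,c_2D-s_0\,\delta M .
\]

For $s\ge s_0$, apply Lemma~\ref{lem:inner} with $x=\one_Z+z$. Then
$x\vee\one_X=\one_O+w$, and Lemma~\ref{lem:background}(i) gives
$\Phi(\one_O+w)\ge V+G(\one_O+w)-D$. Since $V=a+\Phi(\one_Z)$,
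\[
 \psi'(s)\ge a-\bigl(\Phi(\one_Z+z)-\Phi(\one_Z)\bigr)+G(\one_O+w)-D-\delta M .
\]
Integrate this over $[s_0,1]$, add the bound on $\psi(s_0)$, and divide by $e$.
Because $(1-s_0)/e=c_0$, the term $\Phi(\one_Z+z)-\Phi(\one_Z)$ cancels against its
counterpart in $\Psi$. This leaves
\[
 \Psi\ge(c_0+c_1)a-(c_0+c_2)D+c_0\,G(\one_O+w)+\frac{G(\one_Z+z)}e-\delta M .
\]
We have $z\le(1-1/e)\one$, so Lemma~\ref{lem:compensation} applies. Since
$c_0+c_2-1/e+1/e^2<0.044$ and $D\ge0$,
\begin{equation}
\label{eq:inner}
 \Psi\ge(c_0+c_1)a-0.044\,D-\delta M .
\end{equation}

\medskip\noindent\textbf{Step 4 (Combining).}
By~\eqref{eq:easy2},
\[
 \Lambda\ge\tfrac25\Phi(\one_X+y)+\tfrac35\Phi(z+y)\ge K(y)+\tfrac25b .
\]
Let $c_3=\frac25c_0-\frac35c_1$, so that $0<c_3<0.0516$.
Substituting~\eqref{eq:outer} and~\eqref{eq:inner} gives
\[
 \Lambda\ge\Bigl(1-\frac1e-\delta\Bigr)V-c_3a-2\delta M
 +\Bigl[\Bigl(\frac25-\frac1e\Bigr)b+\frac{2\kappa}{5e}-0.0264\,D\Bigr].
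\]
Here $\frac25-\frac1e=0.0321\ldots$ and $\frac2{5e}=0.147\ldots$. Since
$b\ge D-\kappa$ and $D,\kappa\ge0$, the bracket is at least
$0.005\,D+0.11\,\kappa\ge0$. Now use $a\le\Phi(\one_X)\le\Lambda$, together with
$V\ge(1-\delta)\OPT$ and $M\le\OPT$. We conclude that
\[
 (1+c_3)\,\Lambda\ge\Bigl(1-\frac1e-4\delta\Bigr)\OPT .
\]

\medskip\noindent\textbf{Step 5 (Rounding).}
Let $x$ be the candidate that attains $\Lambda$. It is supported on $H_j$, and
$\|\lambda x\|_1\le\lambda(k_1+k_2)\le k'$. Apply Fact~\ref{fact:pipage} to
$\lambda x$ and delete any dummies from the result. This gives $Q\subseteq P$ with
$|Q|\le k'$ and
\[
 f(Q)\ge F(\lambda x)=\lambda\Lambda
 \ge\frac{0.9996\cdot0.6317}{1.0516}\,\OPT\ge\frac35\,\OPT .
\]
The event that all estimates are accurate does not depend on $k'$. So the bound
holds for every budget at once.
\end{proof}

\end{document}
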